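\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{mydef}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\E}{{\mathbf E}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Contracting Experts Who Can Research Before They Bid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A principal wants a forecast from risk-neutral experts whose research technologies he does not know. By auctioning a scoring rule, Braverman and Oshri give him the utility of having the second-best expert in-house, provided that nobody does research before bidding. We remove this proviso. The auction can then leave the principal with almost nothing, however many experts compete. We replace it with two mechanisms that combine an auction with a prediction market. Their guarantees hold in expectation in every Bayes--Nash equilibrium, for independently drawn technologies and arbitrarily correlated test results. The principal needs to know neither distribution.

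If each expert can run one test, he can secure $1/13$ of the second-best in-house utility, or $1-50/m$ of the $m$-th best. If experts can run any number of tests, and optimal research costs at most a known multiple $H$ of the utility it yields, he can secure $1-\eps$ of the average in-house utility of the top $m$ experts once $m$ is of order $\eps^{-3}\log(H/\eps)$, up to an arbitrarily small additive loss. No mechanism guarantees more than $2/3$ of the second-best utility in the first setting. In the second, guaranteeing a constant fraction requires $\Omega(\log H)$ experts.
\end{abstract}

\section{Introduction}

This paper concerns a principal who needs a forecast of an event $G$ and must rely on outside experts to research it. He does not know what research they can do or what it costs, and he cannot watch them work. Braverman and Oshri \cite{BO} showed that competition overcomes both difficulties. The principal auctions a contract that pays the winner the full value of her forecast, and the price he receives is the utility he would have had by employing the second-best expert himself.

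That argument needs research to begin after the auction. But a principal who cannot see whether an expert works also cannot see when she works. She may run her test first and bid only if the result makes the contract lucrative. Her rivals must then worry that they win exactly when she knows the contract to be worthless. We ask how much of the in-house utility the principal can keep when the experts decide what to learn and when to learn it.

\subsection{Connections to Prior Work}

Our contracts are proper scoring rules \cite{Gneiting}. Their use in paying a single expert for costly research is studied in \cite{Carroll} and \cite{PW}, the former with an unknown technology. The model with competing experts, and the in-house benchmark, come from \cite{BO}. Recent auctions for statistical data \cite{HWB} treat each seller's data quality as fixed. In contract theory, Cr\'emer and Khalil \cite{CK} study an agent who can gather information before signing. They consider one agent and a principal who knows the distributions involved.

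The closest work is on informationally robust auctions. Du \cite{Du} and Brooks and Du \cite{BD} sell a good whose common value has a known distribution. They guarantee revenue in every equilibrium of every information structure, and the guarantee approaches the expected value as the number of buyers grows. Brooks, Du and Feffer \cite{BDF} find the optimal guarantee when the seller knows each buyer's expected value and an upper bound on values. In these papers information is exogenous and the winner takes no hidden action. The fraction of the expected value that can be guaranteed also deteriorates as the upper bound grows relative to the mean. This is a serious loss for forecasts, whose value may come entirely from a rare discovery. Our guarantees do not depend on that ratio, and our principal does not know the means or which experts are good. Unlike the guarantees of \cite{BD,BDF}, ours are not shown to be exactly optimal.

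We borrow several tools. Our prediction market is Hanson's market scoring rule \cite{Hanson}. Our second mechanism allocates in proportion to bids, as in \cite{Tullock,BD}, and its analysis uses the small upward deviations of \cite{Du,BD}. Its random stake is a discrete form of the randomized linear contract of Peng and Tang \cite{PT}, found independently by Kambhampati, Toikka and Vohra. Lemma \ref{lem:sampling} is the identity behind Owen's formula for the Shapley value \cite{Owen}. Our impossibility results use Myerson's payment argument \cite{Myerson}.

\subsection{Results}

There are $k$ risk-neutral experts, each with a private list of tests and costs, which we call her technology. Technologies are drawn independently. Test results may be correlated with $G$ and with each other in any way. Let $U_i$ be the utility of having expert $i$ in-house, that is, the best achievable value of her research less its cost. Write $U_{(1)}\ge\dots\ge U_{(k)}$ for these utilities in order, and $U_P$ for the principal's expected utility. Experts may do research before they agree to take part. A mechanism \emph{guarantees} a bound if it has a Bayes--Nash equilibrium and the bound holds in all such equilibria. Our mechanisms use no knowledge of the distribution of technologies or test results.

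In \cite{BO} each expert chooses one test. Our first result keeps this restriction and frees the timing.

\begin{theorem}\label{thm:one}
Suppose that technologies are independent and each expert can run at most one test. For $k\ge2$ there is a mechanism that guarantees $U_P\ge\frac1{13}\E U_{(2)}$. For each $m$ with $50<m\le k$ there is a mechanism that guarantees $U_P\ge(1-\frac{50}{m})\E U_{(m)}$.
\end{theorem}

The idea is to sell something that is worthless to an expert who has already done her research. Every bidder receives a small stake in her own forecast for free. We auction the right to exchange it for a lottery with the same expected stake. Only an expert who can still adapt her research to the outcome of the lottery will pay for this exchange.

Our second result lets experts combine tests freely. In particular, they can hold private signals about $G$, about each other, and about whether further research will pay.

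\begin{theorem}\label{thm:many}
Fix $H\ge1$, $\delta>0$ and $\eps=1/s$ for an integer $s\ge7$. Let $\ell=\lceil\log_2(3H/\eps^2)\rceil$. There is a mechanism with the following property. Suppose that technologies are independent, experts can run any number of tests, and each expert has an optimal research plan whose cost never exceeds $HU_i$. Then the mechanism guarantees, for all $m\le k$ at once,
$$U_P\ \ge\ (1-6\eps)\,\frac{\E\left[U_{(1)}+\dots+U_{(m)}\right]}{m+7\ell/\eps^2}\ -\ \delta .$$
\end{theorem}

For $m\ge7\ell/\eps^3$ the principal thus gets $1-7\eps$ of the average in-house utility of the top $m$ experts, less $\delta$. The last result shows that a new mechanism is needed, that some loss is unavoidable, and that the logarithm cannot be removed.

\begin{theorem}\label{thm:limits}
The following hold for a binary event.
\begin{enumerate}
\item[(a)] For all $k\ge2$ and $\gamma>0$ there is an instance in which each expert has a single test, of cost $1$, and $U_i=1$, but the auction of \cite{BO} gives $U_P\le\gamma$ in every equilibrium where experts who have not learned the outcome bid at most $1$.
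\item[(b)] For every $\gamma>0$ there is an instance of Theorem \ref{thm:one} with $k=2$ in which every equilibrium of every mechanism has $U_P\le(\frac23+\gamma)\E U_{(2)}$.
\item[(c)] For all $k$ and $H\ge2$ there is an instance of Theorem \ref{thm:many} in which all experts have the same in-house utility $U>0$, and every equilibrium of every mechanism has $U_P\le kU/\ln H$.
\end{enumerate}
In (b) and (c) the mechanism may depend on the distributions of the instance.
\end{theorem}

By (c), Theorem \ref{thm:many} with $\eps=1/7$ is tight up to a constant factor for $k\le\ln H$ equally good experts. So $\Theta(\log H)$ such experts are necessary and sufficient to guarantee a constant fraction of their in-house utility.

\section{Problem Definition}

The event $G$ and the results of all tests are random variables on a finite probability space $\Omega$. The principal has finitely many actions, and action $a$ pays him $a(G)$. His preference curve in the sense of \cite{BO} is $P(\rho)=\max_a\E_{G\sim\rho}\,a(G)$. A forecast matters only through the action it leads to, so we identify the two and call $a(G)$ the \emph{score} of forecast $a$. The default forecast $a_0$ is optimal under the prior, and we normalize $\E\,a_0(G)=0$.

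The technology $T_i$ of expert $i$ is a finite list of tests, each with a non-negative cost. The technologies take finitely many values and are independent of each other and of the state in $\Omega$. Fixed technologies are a special case. At the start an expert knows all the distributions and her own technology, and nothing else. Information that she already holds is modeled as a test of cost zero. The principal knows only his decision problem and $a_0$.

A \emph{research plan} runs tests one at a time, each chosen in light of the earlier results, and ends with a forecast. If $Y$ denotes its score and $c$ its total cost, then $U_i=\max\E[Y-c\mid T_i]$, where the maximum is over the plans open to expert $i$.

\begin{mydef}
Research models: in the one-test model, an expert runs at most one test in total. In the unrestricted model, she may run any number.
\end{mydef}

A mechanism exchanges messages with the experts, picks an action, and makes payments that can depend on $G$. As in \cite{BO}, everyone is risk-neutral, payments may be negative, and an expert who has agreed to take part is bound by the rules. Experts communicate only through the mechanism. The timing is as follows.

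\begin{mydef}
Early research: an expert may privately run tests at any of her turns. At her first turn she may do so before deciding whether to take part. If she declines, she pays and receives nothing.
\end{mydef}

Research done still earlier can be regarded as done at the first turn. Our mechanisms treat an expert who declines as one who bids zero and repeats the forecast shown to her. That behavior involves no payments, so declining needs no separate analysis.

\section{Contract Description}\label{sec:contract}

Each of our contracts refers to a \emph{standing forecast} $a$. The contract with \emph{stake} $\alpha\in[0,1]$ works as follows:
\begin{enumerate}
\item The expert is told $a$ and $\alpha$, and does any further research she wishes.
\item She reports a forecast $a'$.
\item When $G$ is observed, she is paid $\alpha$ times her \emph{gain} $a'(G)-a(G)$.
\end{enumerate}

Fix what the expert knows, what she will be shown, and what research remains open to her. Each policy she might follow has an expected gain $v$ and an expected further cost $c$. The contract is worth
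$$g(\alpha)=\max\,(\alpha v-c)$$
to her, where the maximum is over policies. She can repeat the standing forecast at no cost, so $g\ge0$ and $g(0)=0$.

\begin{lemma}\label{lem:monotone}
A policy that is optimal for stake $\alpha>0$ has expected gain $v\ge g(\alpha)/\alpha\ge0$. A policy that is optimal for a stake $\alpha'>\alpha$ has expected gain $v'\ge v$.
\end{lemma}

\begin{proof}
The first claim holds because $c\ge0$. For the second, add $\alpha v-c\ge\alpha v'-c'$ to $\alpha'v'-c'\ge\alpha'v-c$. This gives $(\alpha'-\alpha)(v'-v)\ge0$.
\end{proof}

For $x\in(0,1)$, the \emph{lottery contract} has stake $1$ with probability $x$ and stake $0$ otherwise. The stake is drawn before step 1. We call
$$d=g(1)-g(x)/x$$
the expert's \emph{premium}.

\begin{lemma}\label{lem:premium}
The lottery contract is worth $g(x)+xd$, and $d\ge0$. If no research remains open to the expert, then $d=0$.
\end{lemma}

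\begin{proof}
The contract is worth $xg(1)=g(x)+xd$. Also $g(x)/x=\max(v-c/x)\le g(1)$, with equality when every policy has $c=0$.
\end{proof}

The last contract leaves the principal part of the gain. Let $\alpha_j=1-2^{-j}$. The \emph{random-stake contract} has stake $\alpha_\ell$ with probability $1-\eps$, and otherwise a stake drawn uniformly from $\alpha_1,\dots,\alpha_\ell$.

\begin{lemma}\label{lem:random}
Let $h=g(\alpha_\ell)$. The random-stake contract is worth at least $(1-\eps)h$ to the expert. If she responds optimally, the part of the gain that is not paid to her has expectation at least $\eps h/\ell$.
\end{lemma}

\begin{proof}
The first claim follows from $g\ge0$. Let $v_j\ge0$ be her expected gain at stake $\alpha_j$. She could use the same policy at stake $\alpha_{j-1}$, so
$$g(\alpha_j)-g(\alpha_{j-1})\le(\alpha_j-\alpha_{j-1})v_j=(1-\alpha_j)v_j .$$
Summing gives $\sum_{j=1}^\ell(1-\alpha_j)v_j\ge h$, and each stake has probability at least $\eps/\ell$.
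\end{proof}

\section{Mechanism}\label{sec:one}

This section treats the one-test model. The parameters are a number of winners $L$, stakes $0<x<\alpha<1$ with $Lx\le1$, a probability $\eta\in(0,1)$, and the distribution of a cutoff $\tau\in[0,1]$.

\begin{enumerate}
\item The principal secretly draws $\tau$, and an independent uniform time in $[0,1]$ for each expert. Those with times below $\tau$ are \emph{traders}, and $A$ is their list in order of time. The rest are \emph{bidders}.
\item Each bidder is told $A$ and submits a sealed bid $b_i\ge0$.
\item Starting from $a_0$, the traders in turn replace the standing forecast, each under a contract with stake $\alpha$. A trader sees only the names and forecasts of her predecessors. We call this sequence of forecasts the \emph{record}.
\item With probability $1-\eta$, the $L$ highest bids win if they are positive, with ties broken by index. The price $y$ is the $(L+1)$-st highest bid, or $0$ if there is none. With probability $\eta$, the price $y$ is instead drawn from an exponential distribution, and one uniformly chosen bidder wins if her bid exceeds it. Each winner pays $xy$.
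\item The bidders are shown the record and all bids. Each receives a contract against the traders' closing forecast. Losers get stake $x$. Winners get lottery contracts, coupled so that at most one has stake $1$.
\item The principal acts on the report of the winner with stake $1$ if there is one, and on the closing forecast otherwise.
\end{enumerate}

The losers' reports are never used. Their stakes serve only to remove the motive for early research, and we will see that the principal's profit from the traders pays for them.

Given $A$, the joint distribution of the state and the record does not depend on the bidders. Let $g_i$ and $d_i$ be the value function and premium of a bidder $i$ who has not yet tested and who will be shown the record. Both depend only on $A$ and $T_i$. An equilibrium exists: traders choose optimal policies in order of position, and each bidder waits, bids $d_i$, and responds optimally to her stake. The proof of the next lemma shows that this is a best response.

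\begin{lemma}\label{lem:bids}
In every equilibrium, $b_i=d_i$ almost surely, and every loser follows a policy that is optimal for stake $x$.
\end{lemma}

\begin{proof}
Suppose that a bidder has already tested. She will see the same record and the same rival bids whatever she bids. Given all of that information, Lemma \ref{lem:premium} says that the winner's and the loser's contracts are worth the same to her. A positive bid leads to a positive expected fee, because of the exponential price. So she bids $0$ whatever her result was.

The decision to test before bidding is made without seeing any result. Every bid is therefore a function of $A$, the bidder's technology and her private randomness. Given $A$, the bids are independent of the state and the record.

It follows that a bidder who waits, and then responds optimally, expects
$$g_i(x)+x\,\E\left[(d_i-y)\one\{i\text{ wins}\}\right].$$
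As in any second-price auction, the bid $d_i$ maximizes this expression. The exponential price makes it the only maximizer, and makes the maximum exceed $g_i(x)$ when $d_i>0$. A bidder who tests first loses, and so expects at most $g_i(x)$. Hence a bidder with $d_i>0$ waits and bids $d_i$. A bidder with $d_i=0$ bids $0$, and tests first only if doing so is part of an optimal policy for stake $x$.
\end{proof}

Fix an equilibrium. Let $M_A$ be the expected score of the closing forecast given $A$, and let $M(\tau)=\E[M_A\mid\tau]$. For $i\notin A$, let $w_i$ be the expected gain, given $A$ and $T_i$, that expert $i$ makes when she is the next trader after $A$. Put $W=\sum_{i\notin A}w_i$.

As the next trader, expert $i$ faces the same problem as a loser, but with the larger stake $\alpha$. By Lemma \ref{lem:monotone}, her expected gain as a loser is at most $w_i$, and $0\le g_i(x)/x\le w_i$. She can also ignore the record and run her best test, so $g_i(1)\ge U_i-M_A$. Therefore
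\begin{equation}\label{eq:premium}
d_i\ \ge\ U_i-M_A-w_i .
\end{equation}

\begin{lemma}\label{lem:sampling}
$M$ is non-decreasing, $M(0)=0$, and $\E[W\mid\tau]=(1-\tau)M'(\tau)$.
\end{lemma}

\begin{proof}
Let $\mu_t$ be the average of $M_A$ over all lists of length $t$, so that $\mu_0=0$. The average of $\E[W\mid A]$ over these lists is $(k-t)(\mu_{t+1}-\mu_t)$, and so $\mu_{t+1}\ge\mu_t$. Differentiating $M(\tau)=\sum_t\binom kt\tau^t(1-\tau)^{k-t}\mu_t$ gives
$$(1-\tau)M'(\tau)=\sum_{t<k}\binom kt\tau^t(1-\tau)^{k-t}(k-t)(\mu_{t+1}-\mu_t)=\E[W\mid\tau].$$
\end{proof}

We can now prove Theorem \ref{thm:one}.

\begin{proof}
A winner with stake $1$ is paid exactly the change she makes to the principal's score. So the principal keeps the score of the closing forecast, pays $\alpha M_A$ to the traders and at most $xW$ to the losers in expectation, and collects the fees.

Suppose that at least $2L$ of the $m$ best experts are bidders. Given $\tau$, this event is independent of the technologies and has probability $p(\tau)=\Pr[\mathrm{Bin}(m,1-\tau)\ge2L]$. At most $L-1$ bidders have $w_i>W/L$. By \eqref{eq:premium} and Lemma \ref{lem:bids}, at least $L+1$ bids are then no smaller than $U_{(m)}-M_A-W/L$. Since $M_A$, $W$ and the fees are non-negative, Lemma \ref{lem:sampling} shows that the principal's expected utility given $\tau$ is at least
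\begin{equation}\label{eq:account}
(1-\alpha)M(\tau)-x(1-\tau)M'(\tau)+(1-\eta)Lx\left[p(\tau)\E U_{(m)}-M(\tau)-\frac{(1-\tau)M'(\tau)}{L}\right].
\end{equation}

Case 1: $m=2$. Take $L=1$, $x=6/25$, $\alpha=7/25$, $\eta=1/26$, and $\tau$ uniform on $[0,1]$. The average of $p(\tau)=(1-\tau)^2$ is $1/3$. Integration by parts shows that $M(\tau)$ and $(1-\tau)M'(\tau)$ have the same average $\bar M\ge0$. Hence
$$U_P\ \ge\ (1-\alpha-3x)\bar M+\frac{(1-\eta)x}{3}\,\E U_{(2)}\ =\ \frac1{13}\E U_{(2)} .$$

Case 2: $m>50$. Take $L=\lceil m/8\rceil$, $x=\eta=1/L$ and $\alpha=2/L$. Let $\tau=1$ with probability $\theta=5/(L+3)$, and otherwise let $\tau$ be uniform on $[0,\frac12]$. For $\tau\le\frac12$, Hoeffding's inequality gives
$$1-p(\tau)\le e^{-2(m/4-1)^2/m}\le e^{-m/10}\le 2/m .$$
So \eqref{eq:account} is at least
$$\left(1-\frac1L\right)\left(1-\frac2m\right)\E U_{(m)}-\frac{M(\tau)+2M'(\tau)}{L}.$$
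The last fraction averages to at most $5M(1)/L$ over $[0,\frac12]$. When $\tau=1$ there are no bidders and the principal gets $(1-2/L)M(1)$. Since $\theta(L-2)=5(1-\theta)$, the terms in $M(1)$ cancel. This leaves
$$U_P\ \ge\ (1-\theta)\left(1-\frac1L\right)\left(1-\frac2m\right)\E U_{(m)}\ \ge\ \left(1-\frac6L-\frac2m\right)\E U_{(m)}\ \ge\ \left(1-\frac{50}m\right)\E U_{(m)} .$$
\end{proof}

\section{Unrestricted Research}\label{sec:many}

An expert who can test twice can learn about her premium before she bids, so we can no longer keep information out of the bids. Instead we use an auction that tolerates informed bidding except in two situations. One is that a single bidder dominates it, and the random stake then pays the principal. The other is that the value of research lies in rare states where bidding is heavy. We show the bids to a prediction market so that it can capture that value.

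Let $\kappa=\ell/\eps$, which is an integer, and let $\delta_0=\delta(\eps/\kappa)^\kappa$. Each expert is publicly assigned to one of $s=1/\eps$ rounds, independently and uniformly. The principal secretly picks a \emph{sale round}. Each round is picked with probability $1/(s+2)$, and with probability $2/(s+2)$ none is. The standing forecast starts at $a_0$. Each round runs as follows:

\begin{enumerate}
\item The experts of the round see the standing forecast. Each submits a sealed order for $b_i\in\{0,1,2,\dots\}$ tickets.
\item Independent fair coins label each of them a bidder or a trader. The traders' orders are discarded unread. The labels and the bidders' orders are announced. Let $N$ be the bidders' total order.
\item If this is not the sale round, the bidders leave without payment. The traders, in order of index, replace the standing forecast under contracts with stake $\eps$.
\item If this is the sale round, each bidder pays $\delta_0N^{\kappa-1}$ per ticket. If $N>0$, the holder of a uniformly drawn ticket replaces the standing forecast under the random-stake contract. The mechanism then ends.
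\end{enumerate}

The principal acts on the final standing forecast. An order affects the payoff of the expert who placed it only when she is a bidder in the sale round. Scores are bounded, so every sufficiently large order is worse than ordering nothing. The game is thus effectively finite and has an equilibrium.

Fix an equilibrium and a number $m$. Let $\chi_i$ be the probability, given $T_i$, that $i$ is among the $m$ best experts, with ties broken by index. The $\chi_i$ are independent, and
$$\sum_i\E\chi_i=m,\qquad\sum_i\E[\chi_iU_i]=\E\left[U_{(1)}+\dots+U_{(m)}\right].$$
Fix also the assignment to rounds. Let $M_r$ be the expected score of the standing forecast after $r$ rounds of trading, and let $\Delta_r=M_r-M_{r-1}$. Then $M_0=0$, and $\Delta_r\ge0$ by Lemma \ref{lem:monotone}.

Now condition on reaching round $r$. Steps 1 and 2 have the same distribution whether or not it is the sale round. With sums running over the experts of this round, put
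$$\nu_r=\sum_i\E\chi_i,\qquad u_r=\sum_i\E[\chi_iU_i],\qquad Q_r=\delta_0\,\E(N+1)^\kappa,\qquad N^*=2^\eps\left(\E(N+1)^\kappa\right)^{1/\kappa}.$$
Let $\Lambda_r\ge0$ be the expected part of the winner's gain that the principal keeps if $r$ is the sale round.

Let $I_i$ consist of what expert $i$ knows when she orders, her order, the other labels, and the other bidders' orders. Her own label is independent of $I_i$ and the state. Let $h_i$ be the value $g(\alpha_\ell)$, computed given $I_i$, of a contract against the opening forecast of the round. Let $N_{-i}$ be the total order of the bidders other than $i$, and let $F_i$ be the event $N_{-i}+1\le N^*$.

We bound one quantity from both sides. The derivations are in Appendix \ref{app}. The first bound holds because no expert wants another ticket.

\begin{lemma}\label{lem:tickets}
$\displaystyle\sum_i\E[\chi_ih_i\one_{F_i}]\ \le\ (1-\eps)^{-2}(\nu_r+6\kappa)(Q_r+\Lambda_r)$.
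\end{lemma}

The second holds because no trader wants to do more research when she sees heavy bidding.

\begin{lemma}\label{lem:market}
$\displaystyle\sum_i\E[\chi_ih_i\one_{F_i}]\ \ge\ (1-\eps)u_r-\nu_rM_{r-1}-2(\nu_r+1)\Delta_r$.
\end{lemma}

These two lemmas give Theorem \ref{thm:many}.

\begin{proof}
Combining them,
$$Q_r+\Lambda_r\ \ge\ (1-\eps)^2\left[\frac{(1-\eps)u_r}{\nu_r+6\kappa}-M_{r-1}-2\Delta_r\right].$$
If $N+1\ge\kappa/\eps$, then $N^\kappa\ge(1-\eps)(N+1)^\kappa$ by Bernoulli's inequality. Otherwise $\delta_0(N+1)^\kappa\le\delta$. So the expected ticket revenue $\delta_0\E N^\kappa$ is at least $(1-\eps)Q_r-\delta$. If $r$ is the sale round, the principal therefore expects at least
$$(1-\eps)M_{r-1}+(1-\eps)(Q_r+\Lambda_r)-\delta\ \ge\ \frac{(1-\eps)^4u_r}{\nu_r+6\kappa}-2(1-\eps)\Delta_r-\delta .$$
If there is no sale round, he expects $(1-\eps)\sum_r\Delta_r$. This case is twice as likely as each of the others, so the terms in $\Delta_r$ cancel. Given the assignment, he expects at least
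$$\frac{(1-\eps)^4}{s+2}\sum_{i=1}^k\frac{\E[\chi_iU_i]}{\nu_{r(i)}+6\kappa}-\delta,$$
where $r(i)$ is the round of expert $i$. Over the random assignment, $\nu_{r(i)}$ has mean at most $1+m/s$. By Jensen's inequality, $1/(\nu_{r(i)}+6\kappa)$ has mean at least
$$\frac{s}{m+s+6s\kappa}\ \ge\ \frac{s}{m+7\ell/\eps^2}.$$
Finally, $(1-\eps)^4s/(s+2)\ge1-6\eps$.
\end{proof}

\section{Discussion}

We now ask how much of the loss is necessary, and prove Theorem \ref{thm:limits}.

\begin{proof}
Let $G$ be a fair coin. The principal can abstain and score $0$, or guess $G$ and score $K$ if right and $-K$ if wrong. Every test below either reveals $G$ or returns something independent of it. Any run in which no expert learns $G$ is equally likely under both outcomes, so such runs contribute nothing to the expected score. In every equilibrium of every mechanism, therefore,
\begin{equation}\label{eq:surplus}
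U_P\ \le\ \sum_i\Big(K\Pr[i\text{ learns }G]-\E[\text{research cost of }i]-\E[\text{utility of }i]\Big).
\end{equation}

(a) Each expert has a test of cost $1$ that reveals $G$ with probability $q=2/K$, independently of everything else. Thus $U_i=1$. In the auction of \cite{BO}, the highest bidder pays the second-highest bid and receives stake $1$. An expert can test first, bid $K$ if she learns $G$, and decline otherwise. With probability at least $1-(k-1)q$ no rival has learned $G$, and the price is then at most $1$. Her equilibrium utility is thus at least
$$q\big(1-(k-1)q\big)(K-1)-1\ \ge\ 1-2kq .$$
By \eqref{eq:surplus}, $U_P\le2k^2q$, which tends to $0$ as $K$ grows. Equilibria of the stated kind exist for large $K$: one expert waits and bids $1$, and the others test first as above.

Parts (b) and (c) share a calculation. Take numbers $1=z_1<\dots<z_J$. Give each expert an independent draw $z$ from them, with $\Pr[z\ge z_j]=1/z_j$. She has a \emph{perfect test}, which reveals $G$ at cost $C-z$ for a constant $C\ge z_J$. Fix an expert and an equilibrium. Given $z=z_j$, let $\pi_j$ be the probability that she runs the perfect test, and let $R_j$ be her expected utility. In both parts she can know $z$ before she joins. So $R_1\ge0$, and imitating the next lower draw gives $R_{j+1}\ge R_j+\pi_j(z_{j+1}-z_j)$. Hence
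$$\E R\ \ge\ R_1+\sum_{j<J}\pi_j\frac{z_{j+1}-z_j}{z_{j+1}},\qquad\text{while}\qquad\E[\pi z]=\pi_J+\sum_{j<J}\pi_j\frac{z_{j+1}-z_j}{z_{j+1}} .$$
Subtracting,
\begin{equation}\label{eq:myerson}
\E[\pi z-R]\ \le\ \pi_J-R_1 .
\end{equation}

(b) Let $z$ be part of the technology and let $C=K-1$. Each of the two experts also has a free test that reveals $G$ with probability $1/K$, independently of everything else. Then $U_i=1+z$, and
$$\E U_{(2)}=2+\sum_{j\ge2}\frac{z_j-z_{j-1}}{z_j^2},$$
which approaches $3$ for a long and fine grid. An expert runs only one test, so her term in \eqref{eq:surplus} is at most $1+\E[\pi z-R]$.

An expert with draw $z_1$ can run the free test first and decline if it fails. If it succeeds, she knows $G$ and can imitate the draw $z_J$ without paying for any test. Hence $R_1\ge\pi_J(K-1-z_J)/K$. By \eqref{eq:myerson}, $U_P\le2+2(1+z_J)/K$. Fix the grid and let $K$ grow.

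(c) Let $J=K=C=\lfloor H\rfloor$ and $z_j=j$. Now the technologies are fixed, and the draws are part of the state. An expert has $J$ tests, of which test $j$ costs $K-j$ and reveals $G$ if her draw is $j$. Otherwise it returns a blank. A further free test tells her the draw. It is optimal to run the free test and then the one that works. This plan has utility $U=\E z=\sum_{j\le J}1/j\ge\max(1,\ln H)$, and it costs at most $H\le HU$. An expert's term in \eqref{eq:surplus} is at most $\E[\pi z-R]$, which is at most $1$ by \eqref{eq:myerson}. Hence $U_P\le k\le kU/\ln H$.
\end{proof}

\section{Future Work}

We have not found the best constants. In the one-test model, the fraction of $\E U_{(2)}$ that can be guaranteed lies between $1/13$ and $2/3$. We do not know whether all of $\E U_{(m)}$ can be guaranteed for some fixed $m$. In the unrestricted model the number of experts needed has the right dependence on $H$, but we have no matching lower bound in $\eps$.

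Like the auction of \cite{BO}, our mechanisms can require large payments from an expert. A cap on those payments would make the lottery contract worth less than the small stake it replaces, so limited liability calls for another idea. It would also be useful to handle experts who share results or coordinate their bids outside the mechanism.

\appendix

\section{Derivations for Unrestricted Research}\label{app}

We keep the notation of Section \ref{sec:many}. All sums run over the experts of round $r$.

\begin{proof}[Proof of Lemma \ref{lem:tickets}]
Let $B_i$ indicate that $i$ is a bidder. In that case let $q_i=b_i/N$ be her chance of winning a sale, with $q_i=0$ if $N=0$. Let $V_i$ be the value to her of the random-stake contract given $I_i$. In equilibrium a winner responds optimally, so Lemma \ref{lem:random} gives
\begin{equation}\label{eq:share}
V_i\ge(1-\eps)h_i\qquad\text{and}\qquad\sum_i\E[B_iq_ih_i]\le\kappa\Lambda_r .
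\end{equation}

Suppose that expert $i$ orders one more ticket. She keeps her earlier research, behaves as before if she is made a trader, and responds optimally if she wins. Her payoff changes only if she is a bidder in the sale round, and the information she receives is the same. Her chance of winning rises by $(1-q_i)/(N+1)$. Her payment rises by
$$\delta_0\left[(b_i+1)(N+1)^{\kappa-1}-b_iN^{\kappa-1}\right]\ \le\ \delta_0(N+1)^{\kappa-1}\big(1+(\kappa-1)q_i\big).$$
The deviation is not profitable. So, given what she knows when she orders and given the order itself, the conditional expectation of
$$B_i\left[\frac{(1-q_i)V_i}{N+1}-\delta_0(N+1)^{\kappa-1}\big(1+(\kappa-1)q_i\big)\right]$$
is at most zero. Multiply by $\chi_i(N^*+b_i)$, which she knows, take expectations, and sum over $i$. On $F_i$ we have $N+1\le N^*+b_i$. Also $\sum_iB_iq_i\le1$ and $\sum_iB_ib_i=N$. Writing $X=\sum_iB_i\chi_i$, we obtain
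\begin{equation}\label{eq:foc}
\sum_i\E\left[B_i\chi_i(1-q_i)V_i\one_{F_i}\right]\ \le\ \delta_0N^*\,\E\left[(X+\kappa)(N+1)^{\kappa-1}\right]+\kappa Q_r .
\end{equation}

The terms of $X$ are independent and lie in $[0,1]$, and $\E X=\nu_r/2$. Hence
$$\E X^{j+1}=\sum_i\E[B_i\chi_iX^j]\ \le\ \frac{\nu_r}{2}\,\E(X+1)^j .$$
By induction and Minkowski's inequality, $(\E X^j)^{1/j}\le\nu_r/2+j$ for all $j\ge1$. Thus $(\E(X+\kappa)^\kappa)^{1/\kappa}\le\nu_r/2+2\kappa$. By H\"older's inequality and the definition of $N^*$, the right side of \eqref{eq:foc} is at most
$$2^\eps(\nu_r/2+2\kappa)Q_r+\kappa Q_r\ \le\ \frac{(\nu_r/2+3\kappa)Q_r}{1-\eps}.$$
The label $B_i$ is a fair coin independent of $\chi_ih_i\one_{F_i}$. Splitting $1=q_i+(1-q_i)$ and using \eqref{eq:share},
$$\frac12\sum_i\E[\chi_ih_i\one_{F_i}]=\sum_i\E[B_i\chi_ih_i\one_{F_i}]\ \le\ \kappa\Lambda_r+\frac{(\nu_r/2+3\kappa)Q_r}{(1-\eps)^2}.$$
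The lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:market}]
Let $Y_i$ and $c_i\le HU_i$ be the score and cost of expert $i$'s optimal plan. She can carry out this plan at any time for at most $c_i$, reusing any results she already has. Let $Z$ be the score of the opening forecast of the round.

Both $Z$ and $F_i$ are determined before any action of expert $i$ is seen, so they are independent of $T_i$. Since $N_{-i}\le N$, Markov's inequality applied to $(N+1)^\kappa$ gives $\Pr[F_i^c]\le2^{-\eps\kappa}=2^{-\ell}$. Therefore
\begin{equation}\label{eq:indep}
\sum_i\E[\chi_iZ]=\nu_rM_{r-1}\qquad\text{and}\qquad\sum_i\E[\chi_ic_i\one_{F_i^c}]\le2^{-\ell}Hu_r .
\end{equation}

Suppose that $r$ is not the sale round. Write $\E_i$ for expectation given that $i$ is a trader, and let $Z_i^-$ and $Z_i^+$ be the scores of the standing forecast just before and after her turn. At her turn she knows $\chi_i$ and whether $F_i$ holds. She could restore the opening forecast on $F_i$, and carry out her plan on $F_i^c$. Her equilibrium behavior is at least as good, and its cost is non-negative. Dividing by her stake $\eps$,
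$$\E\left[\chi_i\left(Y_i-Z-c_i/\eps\right)\one_{F_i^c}\right]\ \le\ \E_i[\chi_i(Z_i^+-Z_i^-)]+\E_i[\chi_i(Z_i^--Z)] .$$
The left side needs no conditioning, because it does not depend on her label.

Each trader's gain has non-negative expectation given her information, which includes all the labels. So the first term on the right is at most $\E_i[Z_i^+-Z_i^-]$, and these bounds sum to $2\Delta_r$. For the same reason $\E_i[Z_i^--Z]\le2\Delta_r$. A trader's order is never read, so $Z_i^--Z$ is independent of $T_i$ given that $i$ is a trader. The second term is thus at most $2\Delta_r\E\chi_i$. Summing over $i$ and using \eqref{eq:indep},
$$\sum_i\E[\chi_i(Y_i-Z)\one_{F_i}]\ \ge\ \sum_i\E[\chi_iY_i]-\nu_rM_{r-1}-2(\nu_r+1)\Delta_r-2^{-\ell}Hu_r/\eps .$$

Carrying out her plan is also a possible response to stake $\alpha_\ell$, and $I_i$ determines $\chi_i$ and $F_i$. Hence
$$\E[\chi_ih_i\one_{F_i}]\ \ge\ (1-2^{-\ell})\,\E[\chi_i(Y_i-Z)\one_{F_i}]-\E[\chi_ic_i].$$
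We have $\sum_i\E[\chi_i(Y_i-c_i)]=u_r$ and $\sum_i\E[\chi_iY_i]\le(1+H)u_r$. The last two displays therefore give
$$\sum_i\E[\chi_ih_i\one_{F_i}]\ \ge\ u_r-2^{-\ell}\left(1+H+\frac H\eps\right)u_r-\nu_rM_{r-1}-2(\nu_r+1)\Delta_r .$$
By the choice of $\ell$, we have $2^{-\ell}(1+H+H/\eps)\le\eps$, which completes the proof.
\end{proof}

\end{document}
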